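# Growth of Arbitrary Order and Its Exact Modulus in Convex Programming Problems with Multiple Solutions

Claude

*Autonomous unpublished manuscript*

Let $f$ be the maximum of finitely many convex $C^p$ functions on $\mathbb R^n$, where $p\ge2$ is an integer, and let $S$ be a compact convex set of minimizers. We give necessary and sufficient conditions for growth of order $p$ away from $S$, and a formula for the best growth constant, in terms of the derivatives of the data on $S$. The proofs rest on a chain of polyhedral critical cones, which determines a polynomial model of the problem. For convex functions that need not be smooth, we show that the corresponding pointwise criterion is always valid if and only if $S$ is a polytope. The smooth theory is applied to possibly nonconvex perturbations and to constrained problems.

**Keywords:** Convexity, critical cone, higher order growth, growth modulus, stability, multiple solutions.

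## 1. Introduction

At an isolated solution of a nonlinear program, quadratic growth is decided by the first two derivatives of the data at that solution. With multiple solutions a question of uniformity arises, since a test made at each solution does not say on how large a neighborhood the resulting estimate holds. Bonnans and Ioffe [3] overcame this difficulty for convex problems.

Their setting, which we keep, is the minimization over $\mathbb R^n$ of
$$f(y):=\max_{1\le i\le m}f_i(y),$$
with convex $f_i$. Let $c$ be the minimal value and $S\subset\operatorname{argmin}f$ a nonempty compact convex set. The *growth condition of order $p$* reads
$$\exists\beta>0:\quad f(y)\ge c+\beta\operatorname{dist}(y,S)^p\quad\text{for all $y$ near }S.\tag{GC$_p$}$$
It holds exactly when the *modulus*
$$\beta_p:=\liminf_{y\notin S,\ \operatorname{dist}(y,S)\to0}\frac{f(y)-c}{\operatorname{dist}(y,S)^p}\in[0,\infty]$$
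is positive. Theorem 2.3 of [3] characterizes (GC$_2$) for $C^2$ data by a lower bound, uniform over $S$, for the Hessians of the Lagrangian on the critical cones.

Order one had been settled for all convex functions by Burke and Ferris [8]. For quadratic growth without convexity see [4], [5, Section 3.5] and [9]; exact quadratic moduli at isolated solutions of semidefinite programs appear in [15]. For general orders, Studniarski [12] and Studniarski and Ward [13] give characterizations by lower limits of difference quotients, which remain to be computed from the data.

The theory of error bounds provides exponents for algebraic data. Wang and Pang [14] treat convex quadratic systems, and Bartelt and Li [2] find the exact exponent for elliptic quadratic systems. For convex polynomials of degree $d$, the estimate of [6] was recently improved to the worst-case optimal exponent $1/d^n$ [16]. We know of no earlier formula for $\beta_p$, $p>2$, in terms of the derivatives of general smooth convex data.

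Our main result (Theorem 2.4) gives such a formula for every integer $p\ge2$ and all convex $C^p$ data. It also shows that (GC$_p$) amounts to a polyhedral test at one arbitrary point of $S$, together with a condition on the indices active on the relative boundary of $S$. No analyticity or constraint qualification is assumed. For $p=2$ this strengthens the theorem of [3]: a condition shown there to be necessary is also sufficient, and the constant is exact.

Theorem 2.6 goes in another direction. If $S$ is a polytope, the pointwise criterion, written with lower directional derivatives, gives the exact modulus for every finite convex function. For any other $S$ it fails, and for $p=2$ it fails even for a function with Lipschitz gradient.

Two ideas come from earlier work. The successive reduction of the critical cone is in the spirit of facial reduction [7] and of [2, 14]. Weighted homogeneous principal parts of a single smooth convex function were introduced by Schulz [11]. Here the weights are produced by the interaction of several functions, and the expansions have to be uniform along $S$.

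The theorems are stated in section 2 and proved in section 5, after a study of the critical cones in section 4. Section 3 deals with perturbed problems and section 6 with constraints.

## 2. Characterization of growth of order $p$

Denote by $T_S(x)$ and $N_S(x)$ the tangent and normal cones to $S$ at $x$, by $T$ the subspace parallel to $\operatorname{aff}S$, and by $\operatorname{ri}S$ and $\operatorname{rb}S$ the relative interior and boundary. For any finite convex $f$ and real $p>1$, set
$$D^p_x(d):=\liminf_{t\downarrow0,\ d'\to d}\frac{f(x+td')-c}{t^p},\qquad \alpha_p:=\inf\{D^p_x(d):\ x\in S,\ \operatorname{dist}(d,T_S(x))=1\}.$$
The function $D_x^p$ is lower semicontinuous and positively homogeneous of degree $p$. Since $S\subset x+T_S(x)$, we have $\operatorname{dist}(x+td',S)\ge t\operatorname{dist}(d',T_S(x))$. Hence
$$\beta_p\le\alpha_p.\tag{2.1}$$

Except in Theorem 2.6, $p\ge2$ is an integer and the $f_i$ are convex and of class $C^p$. For $x\in S$ put
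$$I(x):=\{i:f_i(x)=c\},\qquad I:=\bigcap_{x\in S}I(x),\qquad J(x):=I(x)\setminus I.$$
We first collect some known facts [3, 10].

**Proposition 2.1.** *Let $\bar x\in\operatorname{ri}S$ and $x\in S$. Then $I(\bar x)=I$, and $\nabla f_j(x)\cdot(\bar x-x)<0$ for $j\in J(x)$. For $i\in I$, the gradient $\nabla f_i$ has a constant value $a_i\in T^\perp$ on $S$. The function*
$$q_i(y):=f_i(y)-c-a_i\cdot(y-x)$$
*is independent of $x\in S$, convex, nonnegative, and zero on $S$.*

**Proof.** A convex function attaining its maximum over $S$ at $\bar x$ is constant on $S$, so $I(\bar x)=I$. For $j\in J(x)$ we have $\nabla f_j(x)\cdot(\bar x-x)\le f_j(\bar x)-c<0$. For $i\in I$, the vector $a_i:=\nabla f_i(\bar x)$ is orthogonal to $T$. Thus $q_i$ is well defined, nonnegative and zero on $S$, and so its gradient vanishes on $S$. □

We now define cones $C_1(x)\supset\dots\supset C_p(x)$ and the *level* of each active index. The first cone is the usual critical cone
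$$C_1(x):=\{d:\ \nabla f_i(x)\cdot d\le0,\ \forall i\in I(x)\}.$$
An index $i\in I(x)$ has level $r<p$ if $r$ is the first integer such that $\nabla f_i(x)\cdot d=0$ for all $d\in C_r(x)$. For $2\le r\le p$,
$$C_r(x):=\{d\in C_{r-1}(x):\ \nabla^lf_i(x)[d,\dots,d]=0\ \text{ whenever $l\ge2$ and $i$ has level }r/l\}.$$
This involves only levels below $r$, so the recursion is well defined. The remaining active indices are given level $p$. The cone $C_r(x)$ does not depend on the choice of $p\ge r$.

The next two propositions are proved in section 4.

**Proposition 2.2.** *The cones $C_r(x)$ are polyhedral, and have a constant value $C_r$ on $\operatorname{ri}S$. For all $x\in S$,*
$$T_S(x)\subset C_r(x)=\{d\in C_r:\ \nabla f_j(x)\cdot d\le0,\ \forall j\in J(x)\},\qquad C_r=C_r(x)+T.$$
*The level $\nu_i$ of an active index does not depend on $x$, and $\nu_j=p$ for $j\in J(x)$. If $r\ge3$ is odd, then $C_r(x)=C_{r-1}(x)$.*

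Put $L_0:=\mathbb R^n$ and $L_r:=\operatorname{span}C_r$. Define
$$W_r:=L_{r-1}\cap L_r^\perp\quad(1\le r<p),\qquad W_p:=L_{p-1}.$$
Then $\mathbb R^n$ is the orthogonal sum of the $W_r$, some of which may be zero, and $T\subset W_p$. Write $z_r$ for the component of $z$ in $W_r$, and introduce the dilations
$$\delta_\varepsilon z:=\sum_{r=1}^p\varepsilon^{1/r}z_r,\qquad\varepsilon>0.$$
The *principal part* of $f_i$ at $x$, for $i\in I(x)$, consists of the Taylor terms of weight $1/\nu_i$:
$$P_{i,x}(z):=\sum_{l=1}^p\frac1{l!}\sum_{\frac1{r_1}+\dots+\frac1{r_l}=\frac1{\nu_i}}\nabla^lf_i(x)[z_{r_1},\dots,z_{r_l}].$$
Its coefficients are continuous in $x$, and $P_{i,x}(\delta_sz)=s^{1/\nu_i}P_{i,x}(z)$.

**Proposition 2.3.** (i) *If $x_k\to x$ in $S$, $i\in I(x_k)$ for all $k$, $z^k\to z$ and $\varepsilon_k\downarrow0$, then*
$$\varepsilon_k^{-1/\nu_i}\big(f_i(x_k+\delta_{\varepsilon_k}z^k)-c\big)\to P_{i,x}(z).$$
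(ii) *$P_{i,x}(z)=\nabla f_i(x)\cdot z_{\nu_i}+Q_{i,x}(z)$, where $Q_{i,x}$ is a nonnegative convex polynomial in the $z_r$ with $r>\nu_i$. If $\nu_i=p$, then $Q_{i,x}=0$.*

(iii) *If $i\in I$, then $P_{i,x}$ is invariant under translations by $T$.*

Let $\Lambda$ be the set of Lagrange multipliers at $x$, that is, of $\lambda\ge0$ supported in $I(x)$ with $\sum\lambda_i=1$ and $\sum\lambda_i\nabla f_i(x)=0$. It is nonempty. If $\lambda_i>0$, then $\nabla f_i(x)$ vanishes on $C_1(x)$, so $\nu_i=1$. It follows that $\Lambda$ does not depend on $x$, and that
$$\max_{\nu_i=1}P_{i,x}(z)\ge\sum_i\lambda_iP_{i,x}(z)\ge0\qquad(\lambda\in\Lambda).\tag{2.2}$$

Call $z$ *admissible at $x$* if $P_{i,x}(z)\le0$ for all $i\in I(x)$ with $\nu_i>1$. The role of the Hessian of the Lagrangian is taken by the value of a convex polynomial program:
$$\varphi^p_x(d):=\inf\Big\{\max_{\nu_i=1}P_{i,x}(z):\ z\text{ admissible at }x,\ z_p=d\Big\},\qquad\inf\emptyset:=+\infty.$$

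**Theorem 2.4.** *Let $p\ge2$ be an integer, let all $f_i$ be convex and of class $C^p$, and let $S$ be a nonempty compact convex set of minimizers of $f$.*

(a) *For each $x\in S$ we have $D_x^p=\varphi^p_x$. This function is finite exactly on $C_{p-1}(x)$ and vanishes exactly on $C_p(x)$.*

(b) *The growth modulus is*
$$\beta_p=\inf\{\varphi^p_x(d):\ x\in S,\ d\in C_{p-1}(x),\ \operatorname{dist}(d,T_S(x))=1\}.$$

(c) *The following properties are equivalent:*

(i) (GC$_p$) *holds.*

(ii) *There is $\beta>0$ such that $\varphi_x^p(d)\ge\beta\operatorname{dist}(d,T_S(x))^p$ for all $x\in S$ and $d\in C_{p-1}(x)$.*

(iii) *$C_p(x)=T_S(x)$ for all $x\in S$.*

(iv) *$C_p(x)\subset T$ for some $x\in S$, and $I(x')\neq I$ for all $x'\in\operatorname{rb}S$.*

For $p=2$ and $\nu_i=1$ we have $P_{i,x}(z)=a_i\cdot z_1+\frac12\nabla^2f_i(x)[z_2,z_2]$ with $a_i\in W_1$. Linear programming duality gives
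$$\varphi^2_x(d)=\tfrac12\max_{\lambda\in\Lambda}\sum_i\lambda_i\nabla^2f_i(x)[d,d],\qquad d\in C_1(x).$$
So (i)$\Leftrightarrow$(ii) is then the characterization of [3], while (iii) is the necessary condition (2.1) of that paper. The second half of (iv) is the necessary condition of [3, Proposition 2.4(ii)].

This second half cannot be dropped, as the single function $((|y|-1)^+)^{p+1}$ with $S=[-1,1]$ shows. It is automatic when the data are analytic and $S=\operatorname{argmin}f$. Indeed, the $f_i$ with $i\in I$ then equal $c$ on $\operatorname{aff}S$, so $I(x')=I$ forces $x'\in\operatorname{ri}S$.

**Corollary 2.5.** *Let $p$ be even and the convex $f_i$ be of class $C^{p+2}$. If* (GC$_s$) *holds for some real $s<p+2$, then* (GC$_p$) *holds.*

**Proof.** Otherwise there are $x\in S$ and $d\in C_p(x)\setminus T_S(x)$. As $C_p(x)=C_{p+1}(x)$, the theorem at order $p+2$ gives $\beta_{p+2}<\infty$. Hence $\beta_s=0$. □

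As an example take $f=\max\{y_1^2,\ y_2^4-y_1,\ y_3^2-1-y_2\}$ and $S=\{0\}\times\{0\}\times[-1,1]$. In this example subscripts denote coordinates. We find $\nu_1=1$, $\nu_2=2$, $C_2=\dots=C_7=\{d_1=0\}$ and $C_8=T$, so the least order of growth is $8$. The principal parts of the first two functions are the functions themselves, and $\varphi^8_x(d)=d_2^8$ on $C_7(x)$. At the endpoints of $S$ the third function imposes $\pm2d_3\le d_2$, whence $\operatorname{dist}(d,T_S(x))^2\le\frac54d_2^2$, with equality attained. Thus $\beta_8=(4/5)^4$.

Parts (a) and (b) say in particular that equality holds in (2.1). Without smoothness, this depends on the shape of $S$.

**Theorem 2.6.** *Let $S\subset\mathbb R^n$ be nonempty, compact and convex.*

(a) *If $S$ is a polytope, then $\beta_p=\alpha_p$ for every real $p>1$ and every convex $f:\mathbb R^n\to\mathbb R$ with $S\subset\operatorname{argmin}f$.*

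(b) *If $S$ is not a polytope, there is a convex $f:\mathbb R^n\to\mathbb R$ with $\operatorname{argmin}f=S$ such that $\alpha_p=\infty$ and $\beta_p=0$ for all $p>1$. There is also a convex function with Lipschitz gradient and set of minimizers $S$ for which $\alpha_2\ge1$ and $\beta_2=0$.*

## 3. Parametric problems

Let $U$ be a compact neighborhood of $S$. We consider perturbations
$$f_i(y,\theta)=f_i(y)+\theta g_i(y)+o(\theta)\quad\text{uniformly on $U$ as }\theta\downarrow0,$$
where the $g_i$ are continuous but need not be convex. Let $f(y,\theta):=\max_if_i(y,\theta)$, and let $v(\theta)$ be its infimum over $U$. The first order expansion of $v$ is classical (see [3, Proposition 3.1]). Our interest is in the position of approximate solutions.

Every $y$ can be written uniquely as $u+\delta_\theta z$ with $u\in\operatorname{aff}S$ and $z\in T^\perp$. Put
$$\Phi_\theta(u,z):=\theta^{-1}\big(f(u+\delta_\theta z,\theta)-c\big)$$
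if $u+\delta_\theta z\in U$, and $+\infty$ otherwise. Put
$$\Phi(u,z):=\max_{\nu_i=1}\big(P_{i,u}(z)+g_i(u)\big)$$
if $u\in S$ and $P_{i,u}(z)\le0$ for all $i\in I$ with $\nu_i>1$, and $+\infty$ otherwise.

**Theorem 3.1.** *Assume the hypotheses of Theorem 2.4 and* (GC$_p$).

(a) *If $\theta_k\downarrow0$ and $\Phi_{\theta_k}(u_k,z^k)$ is bounded above, then $(u_k,z^k)$ is bounded. If it converges to $(u,z)$, then $\Phi(u,z)\le\liminf\Phi_{\theta_k}(u_k,z^k)$.*

(b) *If $\Phi(u,z)<\infty$, there is a path $(u_\theta,z^\theta)\to(u,z)$ along which $\Phi_\theta\to\Phi(u,z)$.*

*Consequently $v(\theta)=c+\theta\min\Phi+o(\theta)$. In the coordinates $(u,z)$, the limit points of $o(\theta)$-optimal paths are exactly the minimizers of $\Phi$.*

**Proof.** We use Lemmas 4.2 and 4.4 below.

(a) The points $y_k:=u_k+\delta_{\theta_k}z^k$ satisfy $f(y_k)\le c+O(\theta_k)$. By (GC$_p$) and convexity, $S=\operatorname{argmin}f$. Hence $\operatorname{dist}(y_k,S)\to0$, and then $\operatorname{dist}(y_k,S)=O(\theta_k^{1/p})$.

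Write $y_k=x_k+\delta_{\theta_k}w^k$, where $x_k$ is the projection of $y_k$ onto $S$. Then $w^k_p$ is bounded, so $w^k$ is bounded by Lemma 4.4. Now $z^k$ is the projection of $w^k$ onto $T^\perp$, and $u_k-x_k=\theta_k^{1/p}(w^k-z^k)\to0$. This gives boundedness, and $u\in S$. By Proposition 2.3 (i) and (iii),
$$\theta_k^{-1/\nu_i}(f_i(y_k)-c)\to P_{i,u}(z),\qquad i\in I.$$
The limit is nonpositive when $\nu_i>1$, and the indices of level one give the inequality.

(b) Suppose first that $u\in\operatorname{ri}S$ and that the inequalities in the definition of $\Phi$ are strict. Then $\theta^{-1}(f_i(u+\delta_\theta z,\theta)-c)\to-\infty$ for every index not of level one, so the constant path will do.

In general, move $z$ slightly towards the projection onto $T^\perp$ of the point $\hat z$ of Lemma 4.2, and then move $u$ slightly into $\operatorname{ri}S$. Since $\Phi$ is continuous on its domain, a diagonal argument gives the path.

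Finally, (b) gives $\limsup\,(v(\theta)-c)/\theta\le\inf\Phi<\infty$. Applying (a) to $o(\theta)$-optimal paths gives the expansion and shows that their limit points minimize $\Phi$. By (b), every minimizer arises in this way. □

Take in particular $f(y,\theta)=f(y)$. Then $\Phi(u,\delta_sz)=s\Phi(u,z)$, so $\{\Phi<1\}$ is dense in $\{\Phi\le1\}$. By the theorem, the convex sets $\{\Phi_\varepsilon\le1\}$ converge to $\{\Phi\le1\}$ in the Hausdorff metric. By Lemma 4.2 this limit has interior points in $\operatorname{aff}S\times T^\perp$. Hence each scale $\varepsilon^{1/r}$ is attained, and
$$\operatorname{vol}\{f\le c+\varepsilon\}\sim\operatorname{vol}\{\Phi\le1\}\,\varepsilon^\kappa,\qquad\kappa:=\sum_{r=1}^p\frac{\dim(W_r\cap T^\perp)}r.$$

## 4. Studying the critical cones

For $i\in I$, $x\in S$ and $1\le l\le p$ let
$$V_{i,l}(x):=\{d:\ q_i(x+td)=o(t^l)\text{ as }t\downarrow0\}.$$
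By Taylor's formula, $d\in V_{i,l}(x)$ if and only if $\nabla^sf_i(x)[d,\dots,d]=0$ for $2\le s\le l$.

**Lemma 4.1.** *The set $V_{i,l}(x)$ is a subspace $V_{i,l}$ that contains $T$ and does not depend on $x\in S$. If $l\ge3$ is odd, then $V_{i,l}=V_{i,l-1}$.*

**Proof.** The description by derivatives shows stability under real multiples. Stability under sums follows from
$$0\le q_i(x+t(d+d'))\le\tfrac12q_i(x+2td)+\tfrac12q_i(x+2td').$$

Given $\bar x\in\operatorname{ri}S$, write $\bar x=\sigma x+(1-\sigma)w$ with $w\in S$ and $0<\sigma<1$. Then $q_i(\bar x+\sigma td)\le\sigma q_i(x+td)$, so $V_{i,l}(x)\subset V_{i,l}(\bar x)$. Thus the subspace is constant on $\operatorname{ri}S$, where it clearly contains $T$. Continuity of the derivatives gives the opposite inclusion at points of $\operatorname{rb}S$.

The last assertion holds because the nonnegative function $t\mapsto q_i(x+td)$ cannot have a leading term of odd degree. □

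**Proof of Proposition 2.2.** Fix $\bar x\in\operatorname{ri}S$, and let $C_r$ and $\nu_i$ be the cones and levels at $\bar x$. We argue by induction on $r$. Suppose that, for each $s<r$, the indices of level $s$ are the same at $x$ and at $\bar x$; in particular they lie in $I$. Lemma 4.1 shows that
$$C_r=\{d:\ a_i\cdot d\le0\ \ (i\in I),\quad d\in V_{i,l}\ \ (l\ge2,\ l\nu_i\le r)\},\tag{4.1}$$
and that $C_r(x)$ is obtained by adding the inequalities indexed by $J(x)$. So both cones are polyhedral, $T\subset C_r$, and $T_S(x)\subset T\cap C_1(x)\subset C_r(x)$.

The vector $e:=\bar x-x$ lies in $T\cap C_r(x)$ and satisfies the added inequalities strictly. For $d\in C_r$ we therefore have $d+Me\in C_r(x)$ when $M$ is large. This proves $C_r=C_r(x)+T$. Consequently $a_i$ vanishes on $C_r(x)$ if and only if it vanishes on $C_r$, whereas no $\nabla f_j(x)$, $j\in J(x)$, vanishes on $C_r(x)$. This completes the induction.

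If $r$ is odd and $r=l\nu_i$ with $l\ge2$, then $l$ is odd. Hence $C_{r-1}(x)\subset V_{i,l-1}=V_{i,l}$, and step $r$ adds no condition. □

We record two consequences of the definitions and of (4.1):
$$a_i\perp L_{\nu_i}\ \text{ if }\nu_i<p,\qquad L_r\subset V_{i,l}\ \text{ if }l\nu_i\le r.\tag{4.2}$$
They imply
$$C_{p-1}(x)=\{d\in W_p:\ \nabla f_i(x)\cdot d\le0\ \text{ for all } i\in I(x)\text{ with }\nu_i=p\}.\tag{4.3}$$

**Proof of Proposition 2.3.** Let $\nu:=\nu_i$. If $\nu=p$, then $P_{i,x}(z)=\nabla f_i(x)\cdot z_p$. In this case (i) and (ii) follow from the continuity of $\nabla f_i$, since $\varepsilon^{-1/p}\delta_\varepsilon z\to z_p$ uniformly on bounded sets.

Let $\nu<p$, so that $i\in I$. By (4.2), $\varepsilon^{-1/\nu}a_i\cdot\delta_\varepsilon z\to a_i\cdot z_\nu$ uniformly on bounded sets. It remains to expand $q_i$.

Take $w\in W_r$ and $l:=\lceil r/\nu\rceil\le p$. We claim that $q_i(x+tw)=O(t^l)$. This is clear if $l\le2$. If $l\ge3$, then $(l-1)\nu\le r-1$, so $w\in L_{r-1}\subset V_{i,l-1}$, and the claim follows again. Taking $t=\varepsilon^{1/r}$ and using convexity, we get
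$$0\le q_i(x+\delta_\varepsilon z)\le\frac1p\sum_{r=1}^pq_i(x+p\,\varepsilon^{1/r}z_r)=O(\varepsilon^{1/\nu}).\tag{4.4}$$

Since $|\delta_\varepsilon z|\le\varepsilon^{1/p}|z|$ for $\varepsilon\le1$, Taylor's formula gives
$$q_i(x+\delta_\varepsilon z)=\sum_\omega\varepsilon^\omega R_{x,\omega}(z)+o(\varepsilon),$$
uniformly for $x\in S$ and bounded $z$. The sum is finite, and $R_{x,\omega}$ collects the terms of degree between $2$ and $p$ and of weight $\omega$. By (4.4), $R_{x,\omega}=0$ for $\omega<1/\nu$.

Therefore $\varepsilon^{-1/\nu}q_i(x+\delta_\varepsilon z)$ converges uniformly to $Q_{i,x}(z):=R_{x,1/\nu}(z)$, which is thus convex and nonnegative. A term of degree at least two and weight $1/\nu$ can only involve $z_r$ with $r>\nu$. This proves (i) and (ii).

For (iii), let $\tau\in T$ and $x\in\operatorname{ri}S$. We have $x+\delta_\varepsilon(z+\tau)=(x+\varepsilon^{1/p}\tau)+\delta_\varepsilon z$, and $x+\varepsilon^{1/p}\tau\in S$ for small $\varepsilon$. Applying (i) to both expressions gives $P_{i,x}(z+\tau)=P_{i,x}(z)$. This extends to all $x\in S$ by continuity. □

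The constraints of the polynomial model always satisfy the Slater condition.

**Lemma 4.2.** *Let $x\in S$. There is $\hat z$ such that $P_{i,x}(\hat z)<0$ for all $i\in I(x)$ with $\nu_i>1$. Moreover, $\varphi^p_x(d)$ is finite if and only if $d\in C_{p-1}(x)$.*

**Proof.** Let $2\le r\le p$. For each active index with $\nu_i\ge r$, the form $\nabla f_i(x)$ is nonpositive and not identically zero on $C_{r-1}(x)$. Adding suitable vectors, we find $h^r\in C_{r-1}(x)$ with
$$\nabla f_i(x)\cdot h^r<0\quad\text{for all }i\in I(x)\text{ with }\nu_i\ge r.\tag{4.5}$$
If $r<p$, let $e^r$ be the component of $h^r$ in $W_r$. By (4.2), $a_i\cdot e^r<0$ whenever $\nu_i=r$.

Start with any $z_p\in C_{p-1}(x)$. For $r=p-1,\dots,2$ in turn, take $z_r$ to be a large multiple of $e^r$. By Proposition 2.3(ii), this makes $P_{i,x}(z)<0$ for $\nu_i=r$ without affecting higher levels. The resulting $z$ is admissible, and the choice $z_p=h^p$ gives $\hat z$.

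Conversely, if $z$ is admissible, then $z_p\in C_{p-1}(x)$ by (4.3). □

The next lemma is the main point: the model has no zeros other than those detected by the last cone.

**Lemma 4.3.** *Let $x\in S$. If $P_{i,x}(z)\le0$ for all $i\in I$, then $z=z_p\in C_p$. Conversely, if $d\in C_p(x)$, then $P_{i,x}(d)\le0$ for all $i\in I(x)$.*

**Proof.** The zero set $Z_i$ of $Q_{i,x}$ is convex and contains $0$. A polynomial vanishing on a segment vanishes on the whole line, so $Z_i$ is a subspace. It is invariant under $\delta_2$, which has distinct eigenvalues on the $W_r$. Hence $z\in Z_i$ implies $z_r\in Z_i$ for every $r$.

Let $P_{i,x}(z)\le0$ for all $i\in I$, and suppose that $z_s=0$ for all $s<r$.

If $\nu_i<r$, then $Q_{i,x}(z)=P_{i,x}(z)\le0$, so $z_r\in Z_i$. This means that $q_i(x+tz_r)=o(t^{r/\nu_i})$, and therefore $z_r\in V_{i,l}$ whenever $l\nu_i\le r$. Also $a_i\cdot z_r=0$, by (4.2).

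If $\nu_i=r$, then $a_i\cdot z_r\le P_{i,x}(z)\le0$.

Thus $z_r$ satisfies all the conditions in (4.1), except possibly the inequalities with $\nu_i>r$. For $r=p$ there are no such inequalities, and $z_p\in C_p$. For $r<p$, (4.5) gives $z_r+Mh^{r+1}\in C_r$ for large $M$. Hence $z_r\in L_r\cap W_r=\{0\}$. Induction on $r$ proves the first assertion.

Now let $d\in C_p(x)\subset W_p$. The inequalities of level $p$ hold by definition. For $\nu_i<p$ we have
$$P_{i,x}(d)=\lim_{t\downarrow0}t^{-p/\nu_i}q_i(x+td),$$
and $d\in V_{i,l}$ with $l=\lfloor p/\nu_i\rfloor$. If $l=p/\nu_i$, the limit is zero. Otherwise $l+1\le p$ and $q_i(x+td)=O(t^{l+1})$, so it is zero again. □

**Lemma 4.4.** *Let $x_k\in S$, $\varepsilon_k\downarrow0$ and $f(x_k+\delta_{\varepsilon_k}z^k)\le c+O(\varepsilon_k)$. If $z^k_p$ is bounded, then so is $z^k$.*

**Proof.** Otherwise, along a subsequence, $|z^k|\to\infty$, $x_k\to x$ and $z^k/|z^k|\to w$, with $|w|=1$ and $w_p=0$. By convexity,
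$$f\big(x_k+\delta_{\varepsilon_k}z^k/|z^k|\big)-c\le O(\varepsilon_k)/|z^k|=o(\varepsilon_k).$$
Proposition 2.3 gives $P_{i,x}(w)\le0$ for all $i\in I$. Then $w=w_p=0$ by Lemma 4.3, a contradiction. □

## 5. Proofs of Theorems 2.4 and 2.6

**Proof of Theorem 2.4.** Write $F_x:=\max_{\nu_i=1}P_{i,x}$.

*Step 1: a limiting argument.* Suppose that $x_k\in S$, $t_k\downarrow0$, $d^k\to d$, and
$$t_k^{-p}\big(f(x_k+t_kd^k)-c\big)\to\ell<\infty.$$
Passing to a subsequence, assume that $x_k\to x$ and that $I(x_k)$ is a fixed set $I'$. Then $I\subset I'\subset I(x)$.

Put $\varepsilon_k:=t_k^p$, and define $z^k$ by $\delta_{\varepsilon_k}z^k=t_kd^k$. Then $z^k_p=d^k_p$ is bounded, so by Lemma 4.4 we may assume that $z^k\to z$. It follows that $d^k=\sum_rt_k^{p/r-1}z^k_r\to z_p$. With Proposition 2.3 we obtain
$$z_p=d,\qquad F_x(z)\le\ell,\qquad P_{i,x}(z)\le0\quad(i\in I',\ \nu_i>1).\tag{5.1}$$

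*Step 2: part (a).* If $D^p_x(d)<\infty$, Step 1 with $x_k=x$ yields an admissible $z$ with $z_p=d$ and $F_x(z)\le D^p_x(d)$. Thus $\varphi^p_x\le D^p_x$.

Conversely, let $z$ be admissible, and put $z^\eta:=(1-\eta)z+\eta\hat z$ for $0<\eta<1$. By convexity, $z^\eta$ satisfies the constraints strictly. So for every index not of level one,
$$t^{-p}\big(f_i(x+\delta_{t^p}z^\eta)-c\big)\to-\infty.$$
Hence $t^{-p}(f(x+\delta_{t^p}z^\eta)-c)\to F_x(z^\eta)$. As $t^{-1}\delta_{t^p}z^\eta\to z^\eta_p$, we get $D^p_x(z_p^\eta)\le F_x(z^\eta)$. Letting $\eta\downarrow0$ and using lower semicontinuity gives $D_x^p(z_p)\le F_x(z)$.

Thus $D^p_x=\varphi^p_x$, and the infimum defining $\varphi^p_x$ is attained when finite. The domain is given by Lemma 4.2. The zero set is $C_p(x)$ by Lemma 4.3, (2.2) and Proposition 2.2.

*Step 3: part (b).* By (a) and (2.1), it suffices to show that $\alpha_p\le\beta_p$ when $\beta_p<\infty$. Take a sequence $y_k$ realizing $\beta_p$, and write
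$$y_k=x_k+t_kd^k,\qquad t_k=\operatorname{dist}(y_k,S),\qquad d^k\in N_S(x_k),\quad|d^k|=1,\tag{5.2}$$
where $x_k$ is the projection of $y_k$ onto $S$. We may assume that $d^k\to d$. Step 1 gives (5.1) with $\ell=\beta_p$.

Let $\hat z$ be given by Lemma 4.2 at the limit point $x$, and define $z^\eta$ as above. Then $P_{i,x}(z^\eta)<0$ for $i\in I'$ with $\nu_i>1$. Since $I(x_k)=I'$, the point $z^\eta$ is admissible at $x_k$ for large $k$. Moreover,
$$\operatorname{dist}(z^\eta_p,T_S(x_k))\ge d^k\cdot z_p^\eta\to d\cdot z^\eta_p,$$
and this limit is positive for small $\eta$. By (a) and homogeneity,
$$\alpha_p\,(d^k\cdot z_p^\eta)^p\le\varphi^p_{x_k}(z^\eta_p)\le F_{x_k}(z^\eta).$$
Letting $k\to\infty$ and then $\eta\downarrow0$, we obtain $\alpha_p\le F_x(z)\le\beta_p$.

*Step 4: part (c).* The equivalence of (i) and (ii) follows from (b) and homogeneity. Property (ii) implies (iii), because $\varphi^p_x$ vanishes on $C_p(x)\supset T_S(x)$.

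Assume (iii). Then $C_p(x)\subset T$ for every $x$. If $I(x')=I$, then $T_S(x')=C_p(x')=C_p\supset T$, so $x'\in\operatorname{ri}S$. Thus (iv) holds.

Assume (iv), and fix $\bar x\in\operatorname{ri}S$. By Proposition 2.2, $C_p=T$. We claim that
$$S=\{y\in\operatorname{aff}S:\ f_j(y)\le c,\ \forall j\notin I\}.\tag{5.3}$$
If a point $y$ of the right-hand side were outside $S$, the segment from $\bar x$ to $y$ would meet $\operatorname{rb}S$ at some $x'\ne y$. By convexity $f_j(x')<c$ for all $j\notin I$, contrary to (iv).

Suppose now that $\beta_p=0$, and take (5.2) and (5.1) with $\ell=0$. Lemma 4.3 gives $z=d\in T$. Also $\nabla f_j(x)\cdot d\le0$ for $j\in I'\setminus I$.

For $\eta>0$ put $w:=d+\eta(\bar x-x)\in T$. By Proposition 2.1, $\nabla f_j(x)\cdot w<0$ for $j\in I'\setminus I$, and the same holds at $x_k$ for large $k$. By (5.3), $x_k+sw\in S$ for small $s>0$. Hence $d^k\cdot w\le0$. In the limit,
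$$1+\eta\,d\cdot(\bar x-x)\le0,$$
which is false for small $\eta$. So $\beta_p>0$, and (i) holds. □

**Proof of Theorem 2.6.** (a) We may assume that $\beta_p<\infty$. Take a sequence as in (5.2). Along a subsequence, $d^k\to d$, $x_k\to x$, and all $x_k$ lie in the relative interior of one face $G$ of $S$.

Fix $\bar x\in\operatorname{ri}G$ and $0<\eta<1$, and set
$$x':=(1-\eta)x+\eta\bar x\in\operatorname{ri}G,\qquad w_k:=\bar x+\frac{1-\eta}\eta\,(x-x_k).$$
For large $k$ we have $w_k\in G$, and
$$(1-\eta)y_k+\eta w_k=x'+(1-\eta)t_kd^k.$$
Convexity gives $D^p_{x'}(d)\le(1-\eta)^{1-p}\beta_p$. The normal cone to $S$ is constant on $\operatorname{ri}G$, so $d\in N_S(x')$ and $\operatorname{dist}(d,T_S(x'))=1$. Letting $\eta\downarrow0$, we get $\alpha_p\le\beta_p$.

(b) The choice of the points $y_k$ below is related to the characterization of polyhedra by hidden sets in [1]. Assume that $0\in\operatorname{ri}S$, and let
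$$K:=\{u\in T:\ u\cdot x\le1,\ \forall x\in S\}.$$
This compact convex set is not a polytope, so it has infinitely many extreme points. Choose a convergent sequence of distinct extreme points $e_k$, all different from the limit. There are pairwise disjoint open balls $O_k\ni e_k$ that do not contain $0$.

The compact set $\operatorname{conv}(K\setminus O_k)$ contains $0$ but not $e_k$. By separation there is $y_k\in T$ with $e_k\cdot y_k>1$ and $u\cdot y_k\le1$ for $u\in K\setminus O_k$. Shrinking $y_k$ if necessary, we arrange that
$$1<\max_{u\in K}u\cdot y_k\le1+1/k,$$
while keeping the inequality on $K\setminus O_k$. Then $t_k:=\operatorname{dist}(y_k,S)$ is positive and tends to $0$.

Put $\omega(u):=\exp(-1/t_k)$ on $O_k$ and $\omega(u):=1$ elsewhere, and define
$$f(y):=\operatorname{dist}(y,T)+\sup_{u\in K}\omega(u)\,(u\cdot y-1)^+.$$
This function is finite, convex and nonnegative, and its zero set is $S$. Since $f(y_k)\le\exp(-1/t_k)$, we have $\beta_p=0$ for all $p$.

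Let $x\in S$ and $d\notin T_S(x)$. If $d\notin T$, we use $f(x+td')\ge t\operatorname{dist}(d',T)$. If $d\in T$, there is $u\in N_S(x)\cap T$ with $u\cdot d>0$. As $0\in\operatorname{ri}S$, we can normalize it so that $u\cdot x=1$. Then $u\in K$ and $f(x+td')\ge t\,\omega(u)\,u\cdot d'$. In both cases $D^p_x(d)=\infty$ for $p>1$, so $\alpha_p=\infty$.

Finally, the Moreau envelope $\tilde f(y):=\min_w\{f(w)+|y-w|^2\}$ is convex, has a Lipschitz gradient, and has zero set $S$. As $0\le\tilde f\le f$, its modulus $\beta_2$ is zero.

Let $x\in S$, $s_k\downarrow0$ and $d^k\to d$, and write
$$\tilde f(x+s_kd^k)=f(x+s_kv^k)+s_k^2|d^k-v^k|^2.$$
If the left-hand side is $O(s_k^2)$, then $v^k$ is bounded. Each limit point $v$ has $D^2_x(v)<\infty$, so $v\in T_S(x)$. Hence
$$\liminf s_k^{-2}\tilde f(x+s_kd^k)\ge\operatorname{dist}(d,T_S(x))^2,$$
which gives $\alpha_2\ge1$ for $\tilde f$. □

## 6. Constrained optimization

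Consider the problem
$$\min f_0(y)\quad\text{subject to}\quad f_i(y)\le0,\quad i=1,\dots,m,\tag{P}$$
with convex $C^p$ data and optimal value $0$. Let $S$ be a nonempty compact convex set of solutions. The solutions of (P) are the minimizers of $f:=\max_{0\le i\le m}f_i$. Thus Theorem 2.4 characterizes the growth of $f$, called generalized growth in [3], without any qualification.

The growth of $f_0$ on the feasible set is measured by $\beta_p^{\rm P}$, the lower limit of $f_0(y)/\operatorname{dist}(y,S)^p$ over feasible $y\notin S$ with $\operatorname{dist}(y,S)\to0$. It is $+\infty$ if there are no such points. Using the principal parts associated with $f$, set
$$\psi^p_x(d):=\inf\{P_{0,x}(z):\ z_p=d,\ P_{i,x}(z)\le0,\ \forall i\in I(x)\setminus\{0\}\}.$$

**Theorem 6.1.** *Assume in addition that some $x^*$ satisfies $f_i(x^*)<0$ for $i=1,\dots,m$. Then*
$$\beta^{\rm P}_p=\inf\{\psi^p_x(d):\ x\in S,\ \operatorname{dist}(d,T_S(x))=1\}.$$
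*This number is positive if and only if $f$ has the equivalent properties of Theorem 2.4(c).*

**Proof.** Put $\gamma:=-\max_{i\ge1}f_i(x^*)>0$ and $M:=f_0(x^*)/\gamma\ge0$. By the Slater condition every $\lambda\in\Lambda$ has $\lambda_0>0$, so $\nu_0=1$.

For $\rho\ge1$ let $f^\rho:=\max\{f_0,\rho f_1,\dots,\rho f_m\}$. The cones and levels do not depend on $\rho$. Let $\beta^\rho$ and $\varphi^\rho_x$ be the modulus and the model function of order $p$ for $f^\rho$. We claim that
$$\beta^\rho\le\beta^{\rm P}_p\le(1+M/\rho)\beta^\rho,\qquad\varphi^\rho_x\le\psi^p_x\le(1+M/\rho)\varphi_x^\rho.\tag{6.1}$$

The first inequality holds because $f^\rho=f_0$ at feasible points.

For the second, let $y_k$ realize $\beta^\rho<\infty$, and put $\tau_k:=f^\rho(y_k)$. By convexity, for large $k$ the point
$$y_k':=y_k+\frac{\tau_k}{\rho\gamma}(x^*-y_k)$$
is feasible and satisfies $f_0(y_k')\le(1+M/\rho)\tau_k$. Also $|y_k'-y_k|=O(\tau_k)=o(\operatorname{dist}(y_k,S))$, since $p\ge2$. The inequality follows.

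For the third, let $z$ be feasible in the definition of $\psi_x^p(d)$. Then $P_{0,x}(z)\ge0$ by (2.2), so the two objective values at $z$ coincide.

For the fourth, let $z$ be admissible for $f^\rho$, with objective value $\tau\ge0$. Let $e$ be the component of $x^*-x$ in $W_1$. For indices of level one,
$$a_i\cdot e=a_i\cdot(x^*-x)\le f_i(x^*).$$
The other principal parts do not depend on $z_1$. Hence $z':=z+\tau e/(\rho\gamma)$ is feasible in the definition of $\psi^p_x(z_p)$, and $P_{0,x}(z')\le(1+M/\rho)\tau$. This proves (6.1).

Applying Theorem 2.4(b) to $f^\rho$ and letting $\rho\to\infty$ gives the formula. The case $\rho=1$ of (6.1) gives the last assertion. □
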